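\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\err}{\operatorname{err}}

\title{The Price of Cropping: A Sharp Comparison of the Support Vector Machine with Maximal Data Piling and the Mean Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hard margin \textit{support vector machine} (SVM) is the \textit{maximal data piling} (MDP) direction of its own support vectors. We ask how much accuracy can be lost by cropping the data in this way. We answer the question for two Gaussian classes with a common covariance, with no condition on the dimension, the mean or the spectrum. Suppose that the MDP, the \textit{mean difference}, or any ridge direction between them reaches test error $\varepsilon$ from $n$ points. Then SVM trained on $N\ge 2n$ separable points has test error at most $\max\{n/N,\psi(\varepsilon)\}+o(1)$, where $\psi$ is explicit and $\psi(\varepsilon)\le e\varepsilon$. Both terms are attained, and the constant $e=2.718\ldots$ is optimal. Tuning a soft margin cannot reduce the worst case term $n/N$ by more than a factor of $e$. As a consequence, in a fixed infinite dimensional Gaussian model the limiting error of hard margin SVM is at most $e$ times the Bayes error.
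\end{abstract}

\section{Introduction}

\citet{CM} place the \textit{support vector machine} (SVM) between two classifiers which have closed forms. For balanced classes and a small tuning parameter, its direction is the \textit{mean difference} (MD). At the hard margin end, it is the \textit{maximal data piling} (MDP) direction of the support vectors, which they call a cropped MDP. They suggest using these relations to carry intuition from the simple classifiers over to SVM.

This paper asks whether \textit{accuracy} carries over. If the MDP of $n$ random points is a good classifier, must the MDP of the support vectors be good too? There are two reasons for doubt. SVM may keep fewer than $n$ points, and the points it keeps are the least typical members of their classes.

For Gaussian classes each difficulty has an exact worst case cost. If the MDP or the MD reaches error $\varepsilon$ from $n$ points, then hard margin SVM on $N\ge 2n$ points satisfies
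\begin{equation}\label{eq:headline}
\text{test error}\ \le\ \max\Big\{\frac nN,\ e\,\varepsilon\Big\}+o_P(1).
\end{equation}
This holds uniformly over all dimensions, means and covariances. Theorem \ref{thm:main} gives the precise version, with a function $\psi(\varepsilon)$ in place of $e\varepsilon$, and Theorem \ref{thm:sharp} shows that it is sharp. The first term resembles the classical bound, dimension divided by sample size. Here the dimension is replaced by the number of points that the simple classifier needs.

\subsection{Motivating Examples}

The following two examples are made precise in Section \ref{s:sharp}.
\begin{enumerate}
\item There are $n-2$ features on a large scale which are only moderately informative, and one feature on a tiny scale which nearly determines the class. To pile $n$ points the MDP has to use the tiny feature, so its error tends to zero. SVM ignores that feature as long as the others separate the training data. Depending on how informative the others are, SVM can have error $50\%$ with twice as much data as the MDP, or $10\%$ with ten times as much.
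\item The signal lies along the first principal component and the other eigenvalues decay geometrically. The MD attains the Bayes error, while hard margin SVM overfits however large the sample is. Yet the damage is limited. A Bayes error of $8.4\%$ becomes $15.9\%$, and a Bayes error of $1.0\%$ becomes about $2.2\%$.
\end{enumerate}
Our main theorem says that no Gaussian model is worse than these two.

\subsection{Related Literature}

The MDP is due to \citet{AM}. Up to the treatment of the intercept, it is the minimum norm interpolator of the labels. The established way of passing from this interpolator to SVM is to show that nothing is cropped, i.e.\ that every point is a support vector \citep{Muthu,HMX,ASH}. For mixtures this route is taken by \citet{WT}, \citet{CGB} and \citet{HVZ}. The last paper also treats signals larger than the norm of the noise. These results are nonasymptotic and several allow non-Gaussian data, but the absence of cropping needs an effective dimension well above $N$ (of order $N\log N$ for isotropic data). \citet{TCFB} analyze the interpolator and ridge regression when only the tail of the spectrum has a large effective rank. There the two classifiers need not coincide. Inequality \eqref{eq:headline} needs no effective rank condition.

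Exact formulas for the error of SVM are known when the dimension is proportional to $N$, under regularity conditions on the spectrum \citep{MRSY,Mignacco,KA,Loureiro}. The equations in Section \ref{ss:ridge} are of the type found there. We need them uniformly over all spectra, in the spirit of the regression results of \citet{ChengM}. \citet{Shamir} and \citet{ZKSSS} relate the maximum margin classifier to the squared hinge loss in benign overfitting regimes. \citet{Nakayama} shows that spikes can harm SVM at a fixed sample size. For least squares, the cost of interpolation can be unbounded \citep{Mallinar,ZSVS}; compare Corollary \ref{cor:bayes}. We know of no earlier comparison of the form \eqref{eq:headline}.

Replacing a Gaussian matrix by two Gaussian vectors is the idea of \citet{Gordon} and \citet{TOH}. We prove the version we need by the Kac--Rice formula. That formula is applied to empirical risk minimization by \citet{AMS}, and zeros of Gaussian processes are compared by \citet{Panahi}. Lemma \ref{lem:compress} is the compression argument of \citet{LW}.

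\section{Setup and Notation}\label{s:setup}

The classes are $\mathcal N(\mu,\Sigma)$ and $\mathcal N(-\mu,\Sigma)$ in $\R^d$, with $\mu\ne0$ and $\Sigma$ positive definite. A \textit{sample of size $m$} consists of $m/2$ independent points $x_i$ from each class, with labels $y_i=\pm1$. The class means are $\bar x_\pm$ and the overall mean is $\bar x$. Limits are taken along sequences of problems in which $d$, $\mu$ and $\Sigma$ may vary arbitrarily. Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

For a direction $w\neq 0$ let
\[
\|w\|_\Sigma=\sqrt{w^T\Sigma w},\qquad \rho(w)=\frac{\mu^Tw}{\|w\|_\Sigma},\qquad R(w)=\Phi(-\rho(w)).
\]
Thus $R(w)$ is the test error of $w$ with intercept zero. With any intercept the test error is at least $\min\{R(w),1/2\}$.

\subsection{Mean Difference, Maximal Data Piling and Ridge Directions}

Let $w_{md}=(\bar x_+-\bar x_-)/2$ and let $W=\sum_i(x_i-\bar x_{y_i})(x_i-\bar x_{y_i})^T$. The \textit{ridge directions} are
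\[
w_\kappa=\kappa(W+\kappa I)^{-1}w_{md},\qquad 0\le\kappa\le\infty,
\]
where the endpoints are defined as limits. So $w_\infty=w_{md}$, and $w_0$ is the projection of $w_{md}$ onto the kernel of $W$. The latter is the MDP direction $w_{mdp}$. Whenever it is used we assume $d\ge m-1$.

\subsection{Support Vector Machine and Convex Directions}

Let $\cL\subset\R^m$ be the space of vectors which sum to zero within each class. For $\beta\in\cL$, the weights $\gamma_i=1/m+\beta_i$ give
\begin{equation}\label{eq:rep}
\sum_i\gamma_iy_ix_i=x+\Sigma^{1/2}G^T\beta,\qquad x:=w_{md}=\mu+\Sigma^{1/2}h_0/\sqrt m .
\end{equation}
Here $G$ has rows $y_i\Sigma^{-1/2}(x_i-\bar x_{y_i})$, so it is a standard Gaussian linear map from $\R^d$ to $\cL$. The vector $h_0$ is standard Gaussian, and $G$, $h_0$, $\bar x$ are independent. Consider the problem
\begin{equation}\label{eq:problem}
\text{minimize } \|r\| \quad\text{subject to}\quad r=x+\Sigma^{1/2}G^T\beta,\quad \beta\in K.
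\end{equation}
For $K=\cL$ the solution is $r=w_{mdp}$. For $K=\{\beta\in\cL:\gamma\ge0\}$, the vector $2r$ joins the nearest points of the convex hulls of the two classes. It is nonzero exactly when the sample is separable, and it is then the hard margin SVM direction \citep{BB}. The \textit{support vectors} are the points with $\gamma_i>0$. The SVM hyperplane lies halfway between the support vectors of the two classes. We write $\err_N$ for the test error of this classifier, with its own intercept, on a sample of size $N$.

Following \citet{CM}, a \textit{convex direction} is a nonzero multiple of a vector joining the two convex hulls. Soft margin SVM gives a convex direction for every value of its tuning parameter. So does ridge penalized logistic regression with a free intercept.

\subsection{The Function $\psi$}

Let $X_\tau$ have the law of $Z+\tau$ conditioned to be positive. This will be the shape of the distribution of the support vector weights. Put
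\[
Q(\tau)=\frac1{\E X_\tau}=\frac{\Phi(\tau)}{\tau\Phi(\tau)+\phi(\tau)},\qquad B(\tau)=\frac{\E X_\tau^2}{(\E X_\tau)^2}.
\]

\begin{definition}
For $\rho\ge0$ let $\ell(\rho)=\sqrt{\rho\,Q(-\rho)}$. Define $\psi$ by $\psi(0)=0$ and
\[
\psi\big(\Phi(-\ell(\rho))\big)=\Phi(-\rho).
\]
\end{definition}

\begin{lemma}\label{lem:psi}
The function $Q$ is decreasing, $B$ decreases from $2$ at $-\infty$ to $1$ at $+\infty$, and
\begin{equation}\label{eq:BQ}
B(\tau)=Q(\tau)^2+\tau Q(\tau),\qquad \frac1{\rho^2}=\frac1{\ell(\rho)^2}+\frac{B(-\rho)}{\ell(\rho)^4}\quad(\rho>0).
\end{equation}
The function $\psi$ is an increasing homeomorphism of $[0,1/2]$. It satisfies $\psi(\varepsilon)\le e\varepsilon$, and $\psi(\varepsilon)/\varepsilon\to e$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
The density of $X_\tau$ is proportional to $\exp(\tau y-y^2/2)$ on $y>0$. Hence $\E X_\tau$ increases with $\tau$, and integration by parts gives $\E X_\tau^2=1+\tau\E X_\tau$. This is the first identity, and the second follows by substitution. Also $\ell$ increases continuously from $0$ to $\infty$, so $\psi$ is an increasing homeomorphism.

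Let $p_\tau$ be the density of $Q(\tau)X_\tau$. For $\tau<\tau'$ the function $\log(p_\tau/p_{\tau'})$ is a strictly convex quadratic. Both densities have mean one, so $p_\tau-p_{\tau'}$ has signs $+,-,+$, with changes at some $y_1<y_2$. Integrating it against $(y-y_1)(y-y_2)$ gives $B(\tau)>B(\tau')$. As $\tau\to-\infty$, the variable $|\tau|X_\tau$ tends to a standard exponential. As $\tau\to\infty$, $X_\tau/\tau\to1$. Moments converge in both cases, which gives the limits of $B$.

Now evaluate $B$ and $Q$ at $-\rho$. Since $B\le 2$,
\begin{equation}\label{eq:ell}
\ell(\rho)^2=\rho^2+\rho B/Q\le(\rho+1/Q)^2 .
\end{equation}
Therefore $\Phi(-\ell(\rho))/\Phi(-\rho)\ge\PP(X_{-\rho}\ge\E X_{-\rho})\ge1/e$. The last step is Gr\"unbaum's inequality, which says that a log-concave variable exceeds its mean with probability at least $1/e$ \citep{LV}. As $\rho\to\infty$ we have $\rho B/Q\to2$, so the ratio tends to $1/e$ by Mills' formula.
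\end{proof}

\section{What Hard Margin SVM Inherits}\label{s:upper}

We first state the results. We then give an auxiliary form of the KKT conditions, use it to describe both classifiers, and compare the two descriptions.

\begin{theorem}\label{thm:main}
Let $n\to\infty$, and let $N\ge2n$, $d$, $\mu$, $\Sigma$ and $\kappa\in[0,\infty]$ depend on $n$ in any (nonrandom) way. Fix $\varepsilon\in[0,1/2)$. Suppose the direction $w_\kappa$ of a sample of size $n$ satisfies $R(w_\kappa)\le\varepsilon+o_P(1)$. Then for every $\delta>0$,
\[
\PP\Big(\text{a sample of size $N$ is separable and }\ \err_N>\max\Big\{\frac nN,\psi(\varepsilon)\Big\}+\delta\Big)\longrightarrow0 .
\]
\end{theorem}

Separability holds almost surely when $d\ge N-1$. The case $\varepsilon=0$ says that hard margin SVM is consistent whenever the MD or the MDP is consistent on a vanishing fraction of the data. The theorem also limits the cost of overfitting.

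\begin{corollary}\label{cor:bayes}
Fix sequences $\sigma_j>0$ and $\mu_j$ with $\sum\sigma_j<\infty$ and $0<\sum\mu_j^2<\infty$. Let $\varepsilon^*=\Phi\big(-(\sum\mu_j^2/\sigma_j)^{1/2}\big)$ be the Bayes error for independent coordinates with means $\pm\mu_j$ and variances $\sigma_j$. Hard margin SVM on the first $d\ge N-1$ coordinates satisfies
\[
\err_N\le\psi(\varepsilon^*)+o_P(1)\le e\,\varepsilon^*+o_P(1).
\]
\end{corollary}

\subsection{Auxiliary KKT Conditions}

The KKT conditions for Problem \eqref{eq:problem} say that $\nu:=-G\Sigma^{1/2}r$ lies in the normal cone $N_K(\beta)$. The following conditions involve two vectors in place of the matrix $G$. Write $\Pi_K$ for the Euclidean projection onto $K$.

\begin{definition}
A triple $(\beta,r,\nu)$ solves the auxiliary conditions for $(g,h)\in\cL\times\R^d$ if there are $\eta,\lambda>0$ such that, with $v=r/\lambda$, $b=\|\beta\|$ and $q=\|v\|_\Sigma$,
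\begin{gather}
\beta=\Pi_K(\eta g),\qquad \nu=\|r\|_\Sigma\,(g-\beta/\eta),\qquad g^T\beta=q>0,\label{eq:aux1}\\
v=(\Sigma+\lambda I)^{-1}(x+b\,\Sigma^{1/2}h),\qquad h^T\Sigma^{1/2}v=bq/\eta .\label{eq:aux2}
\end{gather}
\end{definition}

\begin{lemma}\label{lem:transfer}
Fix $x\ne0$ and a polyhedron $K\subset\cL$ with $0$ in its interior. Let $\Omega\subset\cL\times\R^d$ have standard Gaussian measure at least $1-\omega$. With probability at least $1-\sqrt{8\pi m\omega}$, the solution of Problem \eqref{eq:problem} either has $r=0$ or solves the auxiliary conditions for some $(g,h)\in\Omega$.
\end{lemma}

Lemma \ref{lem:transfer} is proved in Appendix A.

\subsection{SVM and MDP as Population Ridge Directions}\label{ss:ridge}

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$. For $\lambda>0$ put
\begin{gather*}
T=\Sigma(\Sigma+\lambda I)^{-1},\qquad t_j=\frac{\sigma_j}{\sigma_j+\lambda},\qquad \df=\tr T,\qquad f=\frac{\tr T^2}{\df},\qquad k=\frac{\tr T^2}{t_1^2},\\
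c^x=\Sigma^{1/2}(\Sigma+\lambda I)^{-1}x,\qquad S=\mu^T(\Sigma+\lambda I)^{-1}\mu,\qquad V=\|c^\mu\|^2\le S .
\end{gather*}
The degrees of freedom $\df$ decrease with $\lambda$. The value of $\lambda$ in \eqref{eq:aux2} need not concentrate, so we need bounds which hold for all $\lambda$ at once. The next lemma is proved in Appendix B.

\begin{lemma}\label{lem:conc}
For $x\ne0$ and $M\ge1$, let $\cG(x,M)$ be the set of $h\in\R^d$ such that for every $\lambda>0$,
\begin{align}
|h^Tc^x|&\le(M+\df)^{1/4}\|c^x\|, & |h^TTh-\df|&\le(M+\df)^{3/4},\label{eq:c1}\\
|h^TTc^x|&\le t_1(M+k)^{1/4}\|c^x\|, & \big|\|Th\|^2-\tr T^2\big|&\le t_1^2(M+k)^{3/4}.\label{eq:c2}
\end{align}
This set has standard Gaussian measure at least $1-C\exp(-\sqrt M/C)$, for an absolute constant $C$.
\end{lemma}

Since $t_1\le1$ and $\tr T^2\le\df$, the right sides of \eqref{eq:c2} are at most those of \eqref{eq:c1}.

\begin{proposition}\label{prop:ridge}
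Fix $c_0>0$ and let $m\to\infty$. With probability $1-o(1)$ both statements below hold, where $x=w_{md}$. All $o(\cdot)$ and $O(\cdot)$ terms have nonrandom bounds depending only on $m$ and $c_0$.

(a) If $d\ge m-1$, then for the MDP direction $r$ there are $\lambda,q>0$ and $b\ge0$ such that
\begin{equation}\label{eq:common}
(1+o(1))\,q^2=\|c^x\|^2+b^2\tr T^2,\qquad \rho(r)=\frac{\mu^T(\Sigma+\lambda I)^{-1}x}{q}+o(\sqrt V),
\end{equation}
with $\df=(1+o(1))m$ and $mb^2=(1+o(1))q^2$.

(b) Suppose the sample is separable and has at least $c_0m$ support vectors. Then the SVM direction $r$ satisfies \eqref{eq:common} for some $\lambda,q,b$, and there is $\tau\ge-O(1)$ with
\[
\df=m(\Phi(\tau)+o(1)),\qquad q=(1+o(1))Q(\tau),\qquad 1+mb^2=\frac{B(\tau)}{\Phi(\tau)}+o(1).
\]
Moreover $\err_m=R(r)+o(1)$.
\end{proposition}

\begin{proof}
Condition on $x$. Represent a standard Gaussian $g\in\cL$ as the projection of a standard Gaussian $\tilde g\in\R^m$. Let $H_\tau(y)=(y+\tau)_+-\max(\tau,0)$. This is continuous in $\tau\in[-\infty,\infty]$, with $H_\infty(y)=y$, and $|H_\tau(y)|\le|y|$. So the functions
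\[
\mathbf 1\{y>-\tau\},\qquad H_\tau(y),\qquad yH_\tau(y),\qquad H_\tau(y)^2
\]
can be covered by finitely many $L^1(\phi)$ brackets of any given size, with envelope $1+y^2$. By Bernstein's inequality, outside an event of probability $m^{-2}$, the averages of all these functions over the $\tilde g_i$ of either class are within $o(1)$ of their expectations. Let $\Omega$ consist of the pairs in which $g$ is the projection of such a $\tilde g$ and $h\in\cG(x,m)\cap\cG(\mu,m)$. By Lemma \ref{lem:transfer}, with probability $1-O(m^{-1/2})$ we may assume that \eqref{eq:aux1} and \eqref{eq:aux2} hold for some $(g,h)\in\Omega$. Note that $\|g\|^2=(1+o(1))m$.

\textit{The weights.} For the MDP, $\beta=\eta g$. Hence $q/\eta=\|g\|^2$ and $b^2=q^2/\|g\|^2$.

For SVM, projection onto $K$ gives $\gamma_i=\eta(\tilde g_i+\tau_{y_i})_+$. The two thresholds $\tau_{\pm1}$ make each class average of $(\tilde g_i+\tau_{y_i})_+$ equal to $1/(\eta m)$. Define $\tau$ by $\E(Z+\tau)_+=1/(\eta m)$. In one class at least a fraction $c_0$ of the weights are positive, so its threshold is bounded below. The derivative of $\E(Z+\tau)_+$ is $\Phi(\tau)$. It follows that $\tau\ge-O(1)$ and that both thresholds equal $\tau+o(1)$. Since $\beta$ is $\gamma$ centered within classes, and $\operatorname{Cov}(Z,(Z+\tau)_+)=\Phi(\tau)$,
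\[
q=\tilde g^T\beta=\eta m(\Phi(\tau)+o(1)),\qquad b^2=\eta^2m\big(\operatorname{Var}(Z+\tau)_++o(1)\big).
\]
As $\eta m=Q(\tau)/\Phi(\tau)$, these give the stated values of $q$ and $1+mb^2$.

\textit{The direction.} For both classifiers we now have $q/\eta=O(m)$, $mb^2=O(q^2)$ and $q\le b\|g\|=O(b\sqrt m)$. Let $\Lambda=m+\df$. By \eqref{eq:aux2}, $\Sigma^{1/2}v=c^x+bTh$, so $\|c^x\|\le q+b\|Th\|=O(b\sqrt\Lambda)$. The second equation in \eqref{eq:aux2} reads
\[
q/\eta=h^TTh+h^Tc^x/b=\df+O(\Lambda^{3/4}).
\]
This forces $\Lambda=O(m)$ and $\df=q/\eta+o(m)$, as claimed in (a) and (b). Next,
\[
q^2=\|c^x+bTh\|^2=\|c^x\|^2+b^2\tr T^2+O(b^2m^{3/4}),
\]
and the last term is $o(q^2)$. Finally $\rho(r)=\mu^Tv/q$, and $b\,h^Tc^\mu/q=O(m^{-1/4}\sqrt V)$. This proves \eqref{eq:common}.

\textit{The intercept.} By definition $\nu_i=-y_ir^T(x_i-\bar x_{y_i})$. Take support vectors $x_i$ and $x_j$ from the positive and negative class. The SVM threshold is
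\[
r^T(x_i+x_j)/2=r^T\bar x+(\nu_j-\nu_i)/2 .
\]
By \eqref{eq:aux1}, a support vector has $\nu_i/\|r\|_\Sigma=1/(\eta m)-\tau_{y_i}+o(1)$. Thus $\nu_j-\nu_i=o(\|r\|_\Sigma)$. By independence, $r^T\bar x/\|r\|_\Sigma$ is $\mathcal N(0,1/m)$. So the threshold is $o(\|r\|_\Sigma)$ with probability $1-o(1)$, which gives $\err_m=R(r)+o(1)$.
\end{proof}

It remains to expand $x$. Let $M\to\infty$ with $M\le m^{1/4}$, and suppose that $h_0\in\cG(\mu,M)$ and $\df=O(m)$. We have $c^x=c^\mu+Th_0/\sqrt m$. By \eqref{eq:c2}, $\|c^x\|^2$ differs from $V+\tr T^2/m$ by at most $2M^{-1/4}\big(V+t_1^2(M+k)/m\big)$. Together with \eqref{eq:c1} this gives
\begin{equation}\label{eq:expand}
\|c^x\|^2=(1+o(1))\Big(V+\frac{\tr T^2}m\Big)+O\Big(\frac{Mt_1^2}m\Big),\qquad \mu^T(\Sigma+\lambda I)^{-1}x=S+o(\sqrt V).
\end{equation}
In case (b), with $m=N$, the number $q$ is bounded and $1/N+b^2=(1+o(1))B(\tau)/\df$. Hence SVM satisfies
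\begin{equation}\label{eq:svm}
q^2=(1+o(1))\big(V+B(\tau)f\big)+O(Mt_1^2/N),\qquad q\,\rho(r)=S+o(\sqrt V),\qquad V=O(1).
\end{equation}

\subsection{Proofs for the Upper Bound}

The first lemma shows that Proposition \ref{prop:ridge}(b) applies whenever SVM is inaccurate.

\begin{lemma}\label{lem:compress}
For each $\delta\in(0,1)$ there is $c_0>0$ with the following property. The probability that the sample is separable, has fewer than $c_0N$ support vectors, and has $\err_N\ge\delta$ tends to zero, uniformly in $d,\mu,\Sigma$.
\end{lemma}

\begin{proof}
SVM trained on the support vectors alone is the same classifier, and it classifies all other training points correctly. If its error is at least $\delta$, then its error on one of the classes is at least $\delta$. A union bound over subsets gives the bound $\sum_{s<c_0N}\binom Ns(1-\delta)^{N/2-c_0N}$. This tends to zero for small $c_0$.
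\end{proof}

The heart of the proof is a comparison of two levels of regularization, $\lambda<\lambda'$. Primes denote quantities evaluated at $\lambda'$. Put $P=1/S$ and $A=V/S^2$.

\begin{lemma}\label{lem:key}
Let $\lambda<\lambda'$. Then $P\le P'$, $A\le A'$ and $Pt_1\le P't_1'$. Furthermore, let $B>0$ and $D=\max\{1,B(1-f)\}$. If $u\ge0$ satisfies
\[
u\ \ge\ D\,\frac{\tr T'^2}{\df}\,(P'^2+u),
\]
then $BfP^2\le BA'^2+u$.
\end{lemma}

\begin{proof}
We have $P=\min\{\|w\|_\Sigma^2+\lambda\|w\|^2:\mu^Tw=1\}$, and the minimizer has $\|w\|_\Sigma^2=A$. Comparing the minimizers at $\lambda$ and $\lambda'$ gives $P\le P'$ and $A\le A'$. In the eigenbasis of $\Sigma$, $\sigma_1/(Pt_1)=\sum_j\mu_j^2(\sigma_1+\lambda)/(\sigma_j+\lambda)$, which is nonincreasing in $\lambda$.

Let $\theta=\lambda/\lambda'$ and $\bar\theta=1-\theta$. Using the minimizer at $\lambda'$ as a candidate at $\lambda$ gives $P\le\bar\theta A'+\theta P'$. The Cauchy--Schwarz inequality with weights $\bar\theta^2f$ and $1-\bar\theta^2f$ then gives
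\begin{equation}\label{eq:U}
fP^2\le A'^2+U,\qquad U:=\frac{f\theta^2P'^2}{1-\bar\theta^2f}.
\end{equation}
Next, $t_j'=\theta t_j/(1-\bar\theta t_j)$. The function $t/(1-\bar\theta t)^2$ is convex on $[0,1]$, and the mean of the $t_j$ under the weights $t_j/\df$ is $f$. By Jensen's inequality,
\[
F:=\frac{\tr T'^2}{\df}\ \ge\ \frac{\theta^2f}{(1-\bar\theta f)^2}.
\]
Since $(1-\bar\theta f)^2=(1-f)(1-\bar\theta^2f)+f\theta^2$, this is equivalent to $U\le F\big((1-f)P'^2+U\big)$. Multiplying by $B$ gives $BU\le DF(P'^2+BU)$. Hence
\[
\frac{BU}{P'^2+BU}\le DF\le\frac u{P'^2+u}.
\]
So $BU\le u$, and \eqref{eq:U} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\varepsilon=\Phi(-L)$ with $0<L\le\infty$, and put $z=L^{-2}$.

\textit{Step 1: what the hypothesis says about $\mu$ and $\Sigma$.} We claim that there are numbers $\lambda',q'>0$, $M\to\infty$ with $M\le n^{1/4}$, and $\vartheta\to1$ such that
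\begin{gather}
\df'\le(1+o(1))n,\qquad q'^2\ge\vartheta\Big(V'+\frac{\tr T'^2}n(1+q'^2)+\frac{M^2t_1'^2}n\Big),\label{eq:comp1}\\
\liminf\Big(S'/q'+o\big(1+\sqrt{S'}\big)\Big)\ge L.\label{eq:comp2}
\end{gather}

First let $\kappa=0$. There are events $\mathcal E_n$, with probability tending to one, on which Proposition \ref{prop:ridge}(a) holds and $R(w_{mdp})\le\varepsilon+o(1)$. We select an outcome in $\mathcal E_n$ whose mean difference is unusually noisy along the top eigenvector. This is what produces the term $M^2t_1'^2/n$.

Let $e_1$ be a unit top eigenvector with $e_1^T\mu\ge0$, and let $\mathcal A=\{h\in\cG(\mu,M):|e_1^Th|\le\sqrt M\}$. Applying Cauchy--Schwarz to the Gaussian likelihood ratio gives
\[
\PP(h_0\in\mathcal A+Me_1)\ge\PP(h_0\in\mathcal A)^2\exp(-M^2).
\]
So if $M\to\infty$ slowly enough, some outcome in $\mathcal E_n$ has $h_0\in\mathcal A+Me_1$. Let $\lambda',q'$ be its parameters. Before the shift by $Me_1$, the expansion \eqref{eq:expand} holds and $e_1^Tc^x\ge-t_1'\sqrt{M/n}$. The shift therefore increases $\|c^x\|^2$ by at least $(M^2-2M^{3/2})t_1'^2/n$. It changes $\mu^T(\Sigma+\lambda'I)^{-1}x$ by at most $M\sqrt{V'/n}=o(\sqrt{V'})$. Now \eqref{eq:common} gives \eqref{eq:comp1}. It also gives \eqref{eq:comp2}, because $V'=O(q'^2)$ and $V'\le S'$.

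For $0<\kappa<\infty$, append $J$ independent coordinates with mean zero and variance $\kappa/J$. Fix $n$ and let $J\to\infty$. The Gram matrix of the new coordinates tends to $\kappa I$, so the squared objective of the enlarged MDP problem tends to
\[
\|x+\Sigma^{1/2}G^T\beta\|^2+\kappa(1/n+\|\beta\|^2).
\]
Thus the first $d$ coordinates of the enlarged MDP tend to $w_\kappa$. The others have bounded norm, so they contribute $O_P(1/J)$ to its variance. For $J=J_n$ large enough, the enlarged MDP therefore satisfies the hypothesis, and $\kappa/J<\sigma_1$. Apply the claim to the enlarged model. Deleting the new coordinates leaves $S',V',t_1'$ unchanged and decreases $\df'$ and $\tr T'^2$, so the claim holds in the original model. The case $\kappa=\infty$ reduces to this one by taking $\kappa_n$ finite and large enough.

\textit{Step 2: an inaccurate SVM has many degrees of freedom.} Suppose the theorem fails. Then for some $\delta>0$, along a subsequence, the probability that the sample is separable and $\err_N>\max\{n/N,\psi(\varepsilon)\}+2\delta$ stays bounded away from zero. By Lemmas \ref{lem:conc} and \ref{lem:compress}, we can select such an outcome for which Proposition \ref{prop:ridge}(b) and \eqref{eq:svm} hold, with the $M$ of Step 1. Write $\rho=\rho(r)$, $B=B(\tau)$ and $D=\max\{1,B(1-f)\}$. Eventually
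\begin{equation}\label{eq:bad}
\Phi(-\rho)>\max\{n/N,\psi(\varepsilon)\}+\delta,
\end{equation}
so $\rho$ is bounded above. Pass to a subsequence on which $\tau$ converges in $(-\infty,\infty]$. We claim
\begin{equation}\label{eq:markov}
D\,\Phi(-\rho)\le\Phi(\tau)+o(1).
\end{equation}
If $\tau\to\infty$ this holds because $D\to1$ and $\Phi(\tau)\to1$. Otherwise $q$ is bounded away from zero, and \eqref{eq:svm} and \eqref{eq:BQ} give
\[
q\rho\ge V-o(1)=q^2-Bf-o(1)=B(1-f)-\tau q-o(1).
\]
That is,
\begin{equation}\label{eq:gap}
\tau+\rho\ge B(1-f)\,\E X_\tau-o(1).
\end{equation}
For $y\ge0$ we have $\Phi(\tau-y)/\Phi(\tau)=\PP(X_\tau\ge y)$. At $y=B(1-f)\E X_\tau$ this is at most $1/D$, by Markov's inequality. This proves \eqref{eq:markov}.

Since $n/N\le1/2$, it follows from \eqref{eq:bad} and \eqref{eq:markov} that eventually
\begin{equation}\label{eq:df}
\df\ \ge\ DN\,(n/N+\delta/2)\ \ge\ (1+\delta)Dn .
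\end{equation}
In particular $\df>\df'$, so $\lambda<\lambda'$.

\textit{Step 3: comparison.} By \eqref{eq:svm}, $S=q\rho+o(1)$ is bounded, and hence so is $S'\le S$. Then \eqref{eq:comp2} says that $z':=(q'P')^2\le z+o(1)$. Multiplying \eqref{eq:comp1} by $P'^2$ gives
\[
z'\ge\vartheta\Big(A'+\frac{\tr T'^2}n(P'^2+z')+\frac{M^2P'^2t_1'^2}n\Big).
\]
Hence $A'\le z+o(1)$, and $MP^2t_1^2/N\le MP'^2t_1'^2/n=O(1/M)$. By \eqref{eq:df}, eventually $D/\df\le\vartheta/n$. So $u=z'-\vartheta A'$ satisfies the condition of Lemma \ref{lem:key}. Multiplying the first equation of \eqref{eq:svm} by $P^2$, we obtain
\begin{align*}
(qP)^2&=(1+o(1))(A+BfP^2)+o(1)\\
&\le(1+o(1))(A'+BA'^2+z'-\vartheta A')+o(1)\ \le\ z+Bz^2+o(1).
\end{align*}
The second equation of \eqref{eq:svm} gives $qP\rho=1+o(\sqrt A)=1+o(1)$. So $\rho$ is positive and bounded away from zero, and $\rho^{-2}\le z+B(\tau)z^2+o(1)$.

Pass to a subsequence on which $\rho\to\rho_*\in(0,\infty)$. The limit of $\tau$ is either $+\infty$ or, by \eqref{eq:gap}, at least $-\rho_*$. Since $B$ is decreasing,
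\[
\rho_*^{-2}\le z+B(-\rho_*)z^2 .
\]
Comparing with \eqref{eq:BQ} gives $z\ge\ell(\rho_*)^{-2}$, i.e.\ $\varepsilon\ge\Phi(-\ell(\rho_*))$. Therefore $\psi(\varepsilon)\ge\Phi(-\rho_*)$, which contradicts \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bayes}]
Fix $\lambda>0$, and take $n\sim\sqrt N$ and $\kappa=n\lambda$. Since the trace of $\Sigma$ is bounded, $W/n-\Sigma$ and $w_{md}-\mu$ tend to zero in norm, in probability. So $\rho(w_\kappa)\to S/\sqrt V\ge\sqrt S$, where $S$ and $V$ are computed from all the coordinates. Apply Theorem \ref{thm:main} with $\varepsilon=\Phi(-\sqrt S)$, and then let $\lambda\to0$.
\end{proof}

\section{Both Terms Are Attained}\label{s:sharp}

In the following theorem the MD and MDP are trained on $n$ points, and all limits are in probability.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ and $N\ge2n$.

(a) For every $\varepsilon\in(0,1/2)$ there are models with $d\ge N$ in which $R(w_{md})\to\varepsilon$ and $\err_N\to\psi(\varepsilon)$. If $n/N\to0$, they can be chosen so that also $R(w_{mdp})\to\varepsilon$.

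(b) If $n/N\to\alpha\in(0,1/2]$, there are models in which $R(w_{mdp})\to0$, the sample of size $N$ is separable with probability tending to one, and $\err_N\to\alpha$. Moreover, simultaneously for all convex directions of that sample and all intercepts, the test error is at least $\psi^{-1}(\alpha)-o_P(1)\ge\alpha/e-o_P(1)$.
\end{theorem}

\subsection{Proofs for the Lower Bounds}

\begin{lemma}\label{lem:geom}
Fix $L>0$. Suppose $\mu$ is a top eigenvector of $\Sigma$ with $\mu^T\Sigma^{-1}\mu=L^2$, and all but $o(N)$ of the eigenvalues are distinct powers of two. If the sample is separable with probability tending to one, then $\err_N\to\psi(\Phi(-L))$.
\end{lemma}

\begin{proof}
The error is at least the Bayes error $\Phi(-L)$. So Lemma \ref{lem:compress}, Proposition \ref{prop:ridge}(b) and \eqref{eq:svm} apply, and $\df/N$ is bounded away from zero. Since $t_j(1-t_j)\le\min\{\sigma_j/\lambda,\lambda/\sigma_j\}$, we have $\df-\tr T^2=o(N)$ uniformly in $\lambda$. Thus $f\to1$, and $t_1\ge f$ gives $S,V\to L^2$.

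Now \eqref{eq:svm} says $Q(\tau)^2=L^2+B(\tau)+o(1)$. So $\tau$ is bounded, and by \eqref{eq:BQ}, $-\tau Q(\tau)\to L^2$. Hence $\rho=L^2/Q(\tau)+o(1)=-\tau+o(1)$, which gives $\ell(\rho)\to L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Let $\varepsilon=\Phi(-L)$. Take
\[
\Sigma=\operatorname{diag}(N^2,I_J,2^{-1},\dots,2^{-N}),\qquad \mu=LNe_1,
\]
with $J=\lfloor\sqrt{nN}\rfloor$ if $n/N\to0$ and $J=0$ otherwise. Lemma \ref{lem:geom} gives the limit of $\err_N$. The first coordinate of $w_{md}$ is $N(L+o_P(1))$, and the others contribute $O_P(N)$ to $\|w_{md}\|_\Sigma^2$. So $\rho(w_{md})\to L$.

If $n/N\to0$, the equation $\df=(1+o(1))n$ forces $\lambda=(1+o(1))J/n$. Then $t_1\to1$ and $\tr T^2=o(n)$. Equations \eqref{eq:common} and \eqref{eq:expand} give $q\to L$ and $\rho(w_{mdp})\to L$.

(b) Fix $p\in(0,\alpha)$. Write $p=\Phi(-\rho)$ and $L=\ell(\rho)$. Begin with $n-2$ coordinates, $\Sigma=\operatorname{diag}(2^{-1},\dots,2^{-(n-2)})$ and $\mu=2^{-1/2}Le_1$.

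We check that $N$ points are separable with probability tending to one. This is one side of a known phase transition \citep{Mignacco,KA}. After rescaling the coordinates, $y_ix_i=(L+g_i,H_i)$, where $g\in\R^N$ and $H\in\R^{N\times(n-3)}$ are standard Gaussian. If the sample is not separable, then $\ker H^T$ meets
\[
\Gamma=\{\gamma\ge0:\ \|\gamma\|=1,\ \gamma^T(L\mathbf 1+g)=0\}.
\]
Given $g$, let $w(\Gamma)=\E\sup_{\gamma\in\Gamma}\gamma^Tg'$ for a standard Gaussian $g'$. Let $a_j\sim\sqrt j$ be the mean norm of a standard Gaussian vector in $\R^j$. Gordon's escape theorem \citep{Gordon,CRPW} says that if $w(\Gamma)<a_{n-3}$, then the kernel meets $\Gamma$ with probability at most $\exp(-(a_{n-3}-w(\Gamma))^2/2)$.

For $\gamma\in\Gamma$ and any $s$, we have $\gamma^Tg'\le\|(g'-s(L\mathbf 1+g))_+\|$. Choose $s$ with $Ls/\sqrt{1+s^2}=\rho$. By \eqref{eq:ell}, $1+s^2=L^2/(L^2-\rho^2)=Q^2/B$, with $Q$ and $B$ evaluated at $-\rho$. By the law of large numbers,
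\[
w(\Gamma)^2/N\le(1+s^2)\,\E(Z-\rho)_+^2+o_P(1)=p+o_P(1).
\]
Since $p<\alpha$, separability follows. Lemma \ref{lem:geom} now gives $\err_N\to p$.

Append one independent coordinate with class means $\pm\xi$ and standard deviation $\xi^2$, and let $\xi\to0$ with $n$ fixed. Suppose the original coordinates separate the $N$ points. Then the vectors joining the two convex hulls have original coordinates bounded away from zero, and a new coordinate which tends to zero uniformly. So the SVM error tends to its previous value. Also, the supremum of $|\rho(w)|$ over convex directions is at most $L+o(1)$. Every such direction, with any intercept, therefore has error at least $\Phi(-L)-o(1)=\psi^{-1}(p)-o(1)$.

The dimension is now $n-1$. So the MDP of $n$ points is a positive multiple of the solution $w$ of the square system $w^Tx_i+b_0=y_i$, and its error is unchanged by rescaling a coordinate. Divide the new coordinate by $\xi$, so that it tends to $y_i$. The limiting system is almost surely nonsingular, with solution $w=e_{n-1}$ and $b_0=0$. Hence $R(w_{mdp})\to0$.

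To finish, let $p=p_n$ increase to $\alpha$ slowly enough, and let $\xi=\xi_n$ tend to zero fast enough.
\end{proof}

\section{Summary of SVM Regimes}

In Proposition \ref{prop:ridge}, both classifiers behave like a noisy version of $(\Sigma+\lambda I)^{-1}\mu$. The degrees of freedom at $\lambda$ match the number of piled points. For the MDP this number is the sample size. For SVM it is the number of support vectors, about $N\Phi(\tau)$, and this leads to two regimes.

\subsection{Fewer than $n$ Support Vectors}
Here SVM is more heavily regularized than the MDP and may miss low variance features which the MDP finds. However, its error is asymptotically at most the fraction of support vectors, and so at most $n/N$. Theorem \ref{thm:sharp}(b) shows that the difficulty comes from requiring nonnegative weights. It affects every convex direction, so tuning the soft margin does not cure it.

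\subsection{More than $n$ Support Vectors}
Here SVM is less regularized than the simple classifier, and the danger is overfitting. The proof bounds the damage by $\rho^{-2}\le z+Bz^2$, where $z$ is the squared noise to signal ratio of the simple classifier. The factor $B<2$ measures how unequal the support vector weights are. At small error the weights are nearly exponential. This is the extremal case of Gr\"unbaum's inequality, and it is the source of the constant $e$.

\section{Discussion}

For Gaussian classes, an accuracy guarantee for the MD, the MDP or a ridge direction now gives one for hard margin SVM, without checking that all points are support vectors. In the other direction, suppose SVM does much worse than both $n/N$ and $e$ times the error of a simple classifier fit to a large subsample of size $n$. Then no choice of common covariance explains the gap.

The results have limits. They assume balanced Gaussian classes with equal covariance. The remainder is additive and has no stated rate, so they do not replace exponential error bounds in the regimes where those are known. The bound is attained over the ridge family for every limiting ratio $n/N$ and every $\varepsilon$. For the MDP alone, we have shown that the term $\psi(\varepsilon)$ is attained only when $n/N\to0$. Finally, we do not know whether an optimally tuned soft margin SVM always reaches the lower bound $\psi^{-1}(n/N)$ when the MDP is consistent.

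\appendix
\section*{Appendix A. Proof of Lemma \ref{lem:transfer}}

We use the weighted Kac--Rice formula \citep[Theorems 6.2 and 6.4, Proposition 6.5]{AW}. Let $Y$ be a smooth Gaussian field from an open subset of $\R^j$ to $\R^j$, with nondegenerate marginal densities $p_{Y(\xi)}$. Let $w(\xi)\ge0$ be a lower semicontinuous function of the values at $\xi$ of finitely many continuous fields, jointly Gaussian with $Y$. Then for Borel sets $\mathcal B$,
\[
\E\sum_{\xi\in\mathcal B:\,Y(\xi)=0}w(\xi)=\int_{\mathcal B}\E\big[w(\xi)\,|\det DY(\xi)|\ \big|\ Y(\xi)=0\big]\,p_{Y(\xi)}(0)\,d\xi .
\]
(Lower semicontinuous weights are monotone limits of bounded continuous ones.) By using charts, the formula also applies to sections of a vector bundle of rank $j$ over a manifold of dimension $j$.

\textit{Two fields.} Put $u=\Sigma^{1/2}r$ and $\Delta=\Sigma^{-1}u-\Sigma^{-1/2}x$. Fix a face of $K$, of dimension $s$ and parallel to the subspace $E\subset\cL$. Let $\xi=(\beta,\nu,u)$ range over $\beta\ne0$ in the relative interior of the face, $\nu\in E^\perp\subset\cL$ and $u\ne0$. For independent standard Gaussian $g\in\cL$ and $h\in\R^d$, write
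\[
b=\|\beta\|,\quad \sigma=\|u\|,\quad \hat\beta=\beta/b,\quad \hat u=u/\sigma,\quad a=h^T\hat u,\quad c=g^T\hat\beta .
\]
Define two Gaussian fields with values in $\cL\times\R^d$:
\[
Y=\big(\nu+Gu,\ \Delta-G^T\beta\big),\qquad \tilde Y=\big(\nu+\sigma(a\hat\beta-g),\ \Delta-b(h-c\hat u)\big).
\]
The zeros of $Y$ with $\nu\in N_K(\beta)$ are the KKT points of Problem \eqref{eq:problem} in this domain. A zero of $\tilde Y$ with $\nu\in N_K(\beta)$ and $a,c>0$ solves the auxiliary conditions, with $\eta=b/a$ and $\lambda=\sigma/(bc)$. We show that for every Borel set $\mathcal B$,
\begin{equation}\label{eq:KR}
\E\,\#\{\xi\in\mathcal B:Y(\xi)=0\}\ \le\ \E\sum_{\xi\in\mathcal B:\,\tilde Y(\xi)=0}w(\xi),\qquad w=\sqrt{2\pi}\,(a+c)\mathbf 1\{a,c>0\}.
\end{equation}

Both fields have the same nonrandom inner product $\chi(\xi)=\beta^T\nu+u^T\Delta$ with the vector $(\beta,u)$. So their zeros lie on $\{\chi=0\}$. This set is a smooth hypersurface, because $\nabla\chi=0$ implies $\beta^T\nu=0$ and $\chi=-u^T\Sigma^{-1}u<0$. On it, both fields are sections of the bundle with fiber $(\beta,u)^\perp$, whose rank equals the dimension of the hypersurface. At a zero we have $(\beta,u)^TDY=\nabla\chi^T$. Hence the Jacobian of the section is $|\det DY|\,\|(\beta,u)\|/\|\nabla\chi\|$. The same holds for $\tilde Y$, with the same nonrandom factor. It therefore suffices to compare densities and full determinants at a fixed $\xi$.

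\textit{Densities.} Write $G\hat u=\zeta\hat\beta-g_\perp$ and $G^T\hat\beta=\zeta\hat u+h_\perp$. Here $\zeta\in\R$, $g_\perp\in\hat\beta^\perp$ and $h_\perp\in\hat u^\perp$ are independent and standard Gaussian. The value $Y(\xi)$ is an affine bijection of $(\zeta,g_\perp,h_\perp)$ onto the fiber. The value $\tilde Y(\xi)$ is the same function of $(a-c,\ g-c\hat\beta,\ h-a\hat u)$, and we use the same three symbols for these.

The map $(a,c)\mapsto(\zeta,\varrho)=(a-c,ac)$ is a bijection from $(0,\infty)^2$ to $\R\times(0,\infty)$, and
\[
\sqrt{2\pi}\,(a+c)\,\phi(a)\phi(c)\,da\,dc=\phi(\zeta)\,d\zeta\ e^{-\varrho}\,d\varrho .
\]
So after weighting by $w$, the value $\tilde Y(\xi)$ has the same density as $Y(\xi)$, and $ac$ is an independent standard exponential variable. Conditioning either field to vanish fixes the same value of $h_\perp$.

\textit{Determinants.} The derivative in $\nu$ is the identity on $E^\perp$, so only the block for $(\beta,u)\in E\times\R^d$ matters. Let $p$ be the projection of $\hat\beta$ onto $E$, and let $\Pi=I-\hat u\hat u^T$. The polynomials
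\[
F_1(y)=\det(\Sigma^{-1}+y\Pi),\qquad F_2(y)=h_\perp^T\operatorname{adj}(\Sigma^{-1}+y\Pi)\,h_\perp
\]
have nonnegative coefficients, as one sees by diagonalizing the two quadratic forms simultaneously. Write $[y^j]$ for the coefficient of $y^j$. If $s=0$, the terms containing $F_2$ below are absent.

Let $G_E$ be $G$ followed by projection onto $E$. Use an orthonormal basis of $E$ whose first vector is parallel to $p$, and call the rows $G_1,\dots,G_s$. Then
\[
|\det DY|=\det(\Sigma^{-1})\det(G_E\Sigma G_E^T)=[y_1\cdots y_s]\det\Big(\Sigma^{-1}+\sum_iy_iG_iG_i^T\Big).
\]
The right side is multilinear in the matrices $G_iG_i^T$. Given $Y(\xi)=0$ we have $G_E\hat u=0$, and $G_E$ is Gaussian with mean $ph_\perp^T$ and covariance $(I-pp^T)\otimes\Pi$. So the rows are independent. The first has second moment $(1-\|p\|^2)\Pi+\|p\|^2h_\perp h_\perp^T$, and the others have second moment $\Pi$. Therefore
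\begin{equation}\label{eq:detY}
\E\big[|\det DY|\ \big|\ Y(\xi)=0\big]=(1-\|p\|^2)\,s!\,[y^s]F_1+\|p\|^2\,(s-1)!\,[y^{s-1}]F_2 .
\end{equation}

At a zero of $\tilde Y$, the projection of $g$ onto $E$ is $ap$. With $\alpha_1=a\sigma/b$ and $\alpha_2=cb/\sigma$, the block of $D\tilde Y$ is
\[
\begin{pmatrix}\alpha_1(I-pp^T)&p\,h_\perp^T\\-h_\perp p^T&\Sigma^{-1}+\alpha_2\Pi\end{pmatrix}.
\]
Its determinant is $(1-\|p\|^2)\alpha_1^sF_1(\alpha_2)+\|p\|^2\alpha_1^{s-1}F_2(\alpha_2)$. When $a,c>0$, since $\alpha_1\alpha_2=ac$, this is at least
\[
(1-\|p\|^2)(ac)^s\,[y^s]F_1+\|p\|^2(ac)^{s-1}\,[y^{s-1}]F_2 .
\]
Averaging over the exponential law of $ac$ gives the right side of \eqref{eq:detY}. This proves \eqref{eq:KR}.

\textit{Uniqueness.} Over all faces together, $\tilde Y$ has at most one zero with $\nu\in N_K(\beta)$, $a,c>0$ and $\Delta\ne0$. Indeed, such a zero is a saddle point of
\[
\|\beta\|\,h^Tu-\|u\|\,g^T\beta-\tfrac12u^T\Sigma^{-1}u+x^T\Sigma^{-1/2}u
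\]
on $\{\beta\in K:g^T\beta>0\}\times\{u:h^Tu>0\}$. On this set the function is convex in $\beta$ and strictly concave in $u$. So two saddle points have the same $u$. The norm is then affine on the segment between their values of $\beta$, so they have the same $\hat\beta$ and $c$. Finally $\Delta=b(h-c\hat u)\ne0$ determines $b$, and $\tilde Y=0$ determines $\nu$. At this zero $\sigma b(c-a)=\nu^T\beta\ge0$, because $0\in K$. Hence $w\le2\sqrt{2\pi}\,\|g\|$.

\textit{Conclusion.} We may assume that $\Omega$ is $\sigma$-compact. The triples which solve the auxiliary conditions for some pair in $\Omega$ then form a Borel set. Let $\mathcal B$ consist of the other triples with $\nu\in N_K(\beta)$ and $\Delta\ne0$. Since $0$ is interior to $K$, the solution of Problem \eqref{eq:problem} almost surely has $\|r\|<\|x\|$, and so $\beta\ne0$ and $\Delta\ne0$. A zero of $\tilde Y$ in $\mathcal B$ with $a,c>0$ can exist only if $(g,h)\notin\Omega$. Summing \eqref{eq:KR} over the faces, the probability that the lemma's conclusion fails is at most
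\[
2\sqrt{2\pi}\ \E\big[\|g\|\,\mathbf 1\{(g,h)\notin\Omega\}\big]\le\sqrt{8\pi m\omega}.\qquad\square
\]

\section*{Appendix B. Proof of Lemma \ref{lem:conc}}

Work in the eigenbasis of $\Sigma$, and let $C$ denote absolute constants. Both $t_j$ and $t_j/t_1$ are nonincreasing in $\lambda$. For \eqref{eq:c1}, split $(0,\infty)$ into the intervals $\{i\le\df<i+1\}$, $i\ge0$. For \eqref{eq:c2}, use the intervals $\{i\le k<i+1\}$. It suffices to bound the failure probability on the $i$th interval by $C(i+1)\exp(-\sqrt{M+i}/C)$ and then sum over $i$.

\textit{Quadratic forms.} On its interval, $h^TTh$ (respectively $\|Th\|^2/t_1^2$) lies between its limits at the two endpoints. These limits are quadratic forms with eigenvalues in $[0,1]$ and trace in $[i,i+1]$. Bernstein's inequality for these two forms gives the bound.

\textit{Linear forms.} Let $\hat c=c^x/\|c^x\|$. We show that on either kind of interval the curves $\hat c$ and $T\hat c/t_1$ have length at most $C(i+1)$. Let $\partial$ denote the derivative in $\log\lambda$, and put $\omega=\max_j\sqrt{t_j(1-t_j)}$. We have $\partial t_j=-t_j(1-t_j)$, so $\int\sqrt{t_j(1-t_j)}\,d\log\lambda\le\pi$. On the interval $\tr T^2<i+1$, so at most $4(i+1)$ indices ever have $t_j\ge1/2$. Among the remaining indices, the first has the largest value of $t_j(1-t_j)$. Hence
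\[
\int\omega\,d\log\lambda\le\pi(4i+5).
\]
Put $\bar t=\sum_j\hat c_j^2t_j$, $H=\bar t(1-\bar t)$ and $H_0=\sum_j\hat c_j^2t_j(1-t_j)$. Then $\partial\hat c_j=(t_j-\bar t)\hat c_j$, which gives
\[
\|\partial\hat c\|^2=H-H_0,\qquad \partial\bar t=2H-3H_0 .
\]
In particular $H_0\le\min\{H,\omega^2\}$, and so
\[
2\|\partial\hat c\|\le2\sqrt H=\frac{\partial\bar t}{\sqrt H}+\frac{3H_0}{\sqrt H}\le\partial\big(2\arcsin\sqrt{\bar t}\,\big)+3\omega .
\]
Integrating bounds the length of $\hat c$. The bound for $T\hat c/t_1$ follows, because $\|T/t_1\|=1$ and $|\partial(t_j/t_1)|=t_j(1-t_j/t_1)\le\omega$.

Both curves lie in the unit ball. Cut each into at most $C(i+1)$ arcs of length at most one. On an arc, the supremum of the absolute inner product with $h$ is a $1$-Lipschitz function of $h$ with mean at most $2$. By Gaussian concentration it exceeds $(M+i)^{1/4}$ with probability at most $C\exp(-\sqrt{M+i}/C)$. A union bound over the arcs completes the proof. \hfill$\square$

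\end{document}
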